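# The Complexity of Safe Navigation using Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density functions have been proposed as an easily constructed substitute for navigation functions, for obstacles of any shape and in any dimension. We study how far this can be true. We consider a single integrator in $\mathbb R^n$ among $O(n^2)$ overlapping boxes, with a contractible free space. The size of a formula is that of a Boolean circuit evaluating it precisely enough to preserve the absence of traps or, for a general density, its net flux.

We first show that there is no general closed form, under complexity assumptions. Navigation functions, and densities followed along their own gradient, need superpolynomial size unless $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. Densities paired with an arbitrary feedback need superpolynomial size unless $\mathsf{PSPACE}\subseteq\mathsf P^{\#\mathsf P}/\mathsf{poly}$.

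We then show that densities can be more concise than navigation functions. Some environments have an explicit density and feedback of polynomial size, but no navigation function of polynomial size unless the polynomial hierarchy collapses. For constructions that inspect an unrestricted set of boxes through local probes, both results hold unconditionally, in exact arithmetic, with exponential bounds. We also give a smooth density, computable in polynomial space, for every connected environment made of integer boxes.

## I. INTRODUCTION

A long-standing aim of feedback motion planning is to turn a description of the obstacles into a formula for a safe, convergent controller. Artificial potential fields give such a formula but can trap the robot [2]. Navigation functions (NFs) have no traps and exist on every compact connected manifold with boundary [3]. Explicit constructions are known for sphere worlds, their deformations, and certain convex and planar environments [3]–[6]. Harmonic potentials handle general shapes but require solving a partial differential equation [7].

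Rantzer's density criterion [8] offers a dual route. It replaces the decrease of a potential by the positive divergence of a flux, and it makes the joint search for a controller and a certificate convex [9], [10]. Zheng, Narayanan and Vaidya [1] proposed to avoid this search altogether. They multiply one bump function per obstacle, divide by a power of the distance to the target, and follow the gradient of the result. They argue that densities are easier to construct than NFs and accommodate arbitrary shapes in high dimensions. Later work builds on this formula [11].

This raises two questions. Is there a short formula for a density in every environment? And are densities ever easier to write down than NFs?

Known hardness results do not answer them. Deciding whether a collision-free path exists is PSPACE-hard [12], [13], as is connectivity among the solutions of a Boolean formula [14]. Deciding stability or safety of a polynomial system is NP-hard [15]. In [1], however, feasibility is assumed and the formula may be tuned to the environment, so there is nothing to decide. The closest results we know are discrete: the limits on compact universal plans in [16], and the hardness of finding the other end of a succinctly described path [17]. We know of no earlier result separating the sizes of densities and NFs.

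This paper answers both questions when the dimension grows and obstacles may overlap. The first answer is no, even if the feedback need not be a gradient (Theorem 2). The second is yes, but the advantage is lost if the feedback is the gradient of the density (Theorem 3). These answers concern finite-precision evaluation and assume that certain complexity classes do not collapse. Theorem 1 shows that some such assumption is necessary, and Theorem 4 gives unconditional bounds in restricted models.

One observation drives the proofs. In a corridor, the *maximum* of an NF over a cell reveals the position of that cell. For a density, the corresponding quantity is the *integral* of the flux over a cross-section. Integrals can count, which gives densities their advantage, but counting is not believed to simulate every polynomial-space computation. To build the corridors we use reversible computation [18], the tree traversal of [19], and the idea of restoring an arbitrary memory content, as in [20].

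Section II states the problem. Section III constructs a density for box environments. Section IV gives the lower bounds and the comparison with NFs. Section V treats a round obstacle and robots with dynamics, and Section VI concludes. Proofs are in the Appendix.

## II. NOTATIONS AND PROBLEM STATEMENT

**Notations.** A *box world* consists of an open box $\mathbf X\subset\mathbb R^n$ and finitely many closed, full-dimensional boxes whose union is the unsafe set $\mathbf X_u$. All boxes are axis-parallel with integer corners. The free space is $\mathbf X_s=\mathbf X\setminus\mathbf X_u$.

A *cell* is a cube $v+(0,1)^n$ with corner $v\in\mathbb Z^n$. It is *free* if it lies in $\mathbf X_s$. Two free cells are adjacent if they share a facet, whose relative interior is called a *gate*. The other facets of free cells are *walls*. The target $\mathbf X_T$ is a free cell with center $\mathbf x_T$. The initial set $\mathbf X_0$ is a union of other free cells.

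A *corridor* is a box world whose free cells form a path under adjacency. Its free space consists only of cells and gates, since a free face of lower dimension would be surrounded by a cycle of free cells. It is contractible, and its center line has clearance $1/2$. In a corridor, $\mathbf X_0$ always contains the end cells other than the target. The lower bounds require nothing more of $\mathbf X_0$. In our constructions, $\mathbf X_0$ contains every non-target free cell.

**Problem 1** (Almost everywhere navigation). For $\dot{\mathbf x}=\mathbf u$, find a smooth feedback $\mathbf u=\mathbf k(\mathbf x)$ that steers almost every (a.e.) point of $\mathbf X_0$ into $\mathbf X_T$ without leaving $\mathbf X_s$.

We compare three objects used to solve this problem. All are defined on $\overline{\mathbf X}_s\setminus\{\mathbf x_T\}$.

**Definition 1.**

1. A *navigation function* is a continuous function that is zero on $\partial\mathbf X_s$, is positive inside, and has no local maximum in $\mathbf X_s\setminus\mathbf X_T$.
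2. A *navigation density* is a pair $(\rho,\mathbf k)$ with $\rho\ge0$ whose flux $\mathbf J=\rho\mathbf k$ is $\mathcal C^1$, has nonpositive outward normal component on walls, and satisfies
$$\nabla\cdot\mathbf J\ge0\ \text{ on }\mathbf X_s\setminus\mathbf X_T,\qquad \nabla\cdot\mathbf J>0\ \text{ a.e. on }\mathbf X_0.\tag{1}$$
3. A *gradient density* is a continuous $\rho\ge0$ that is $\mathcal C^2$ inside, is zero on $\partial\mathbf X_s$, is not identically zero on any cell of $\mathbf X_0$, and satisfies $\nabla\cdot(\rho\nabla\rho)\ge0$ on $\mathbf X_s\setminus\mathbf X_T$.

**Remark 1.** If $\psi$ is an NF in the sense of [3], then $1-\psi$ satisfies item 1. Condition (1) is a weak form of the conclusion of [1, Lemma 1]. Item 3 corresponds to the choice $\mathbf k=\nabla\rho$ made there, and it also includes harmonic potentials. The density in [1] has a positive offset $\theta$ on the obstacles, and safety is argued by letting $\theta\to0$. For fixed $\theta>0$ its gradient can point into an obstacle, so we impose the boundary conditions explicitly.

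A *program* is a Boolean circuit that reads the integer part and a fixed number of further binary digits of each coordinate of $\mathbf x$. It returns floating-point numbers $\mu2^e$, with the integers $\mu,e$ written in binary. Its size counts inputs, outputs and logic operations.

A formula with $N$ elementary operations and case distinctions, evaluated in $b$-bit floating-point arithmetic, is a program of size polynomial in $N$ and $b$. A different program may be chosen for each world, so offline tuning is unlimited.

A scalar program $\hat\varphi$ is *trap-free with look-ahead $\ell$* if the following holds. For each $\mathbf x$ in a free cell more than $\ell$ steps from the target, some $\mathbf x'$ in a cell at most $\ell$ steps away satisfies $\hat\varphi(\mathbf x')>\hat\varphi(\mathbf x)$.

**Definition 2.** A sequence of corridors has

1. *short potentials* if it has trap-free programs whose size and look-ahead are polynomial in $n$;
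2. *short gradient densities* if programs of polynomial size evaluate a gradient density on each non-target free cell, with error at most half its supremum on that cell;
3. *short densities* if programs of polynomial size evaluate the normal flux of a navigation density on each gate, with error at most a quarter of the net flux through that gate.

These accuracy requirements are mild. By Lemma 2 below, the cell maxima of an NF increase strictly toward the target. Any evaluation with error below a third of the smallest increment is therefore trap-free with look-ahead one. The same holds after any strictly increasing change of scale, such as a logarithm.

## III. CONSTRUCTION OF DENSITY FUNCTIONS

As in [1], let $f(t)=e^{-1/t}$ for $t>0$ and $f(t)=0$ otherwise, and let
$$\bar f(t)=\frac{f(t)}{f(t)+f(1-t)}.$$
Put $b_r(t)=f(t)f(r-t)$ for $r=1,2$.

In a connected box world, let $d(Q)$ be the number of steps from the free cell $Q$ to the target. For $Q\ne\mathbf X_T$, let $Q^+$ be its first neighbor, in a fixed order, with $d(Q^+)=d(Q)-1$. The two cells and their gate form a box with coordinates $(t,z)\in(0,2)\times(0,1)^{n-1}$, in which $Q=\{t<1\}$. Define
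$$U_Q=e^{\lambda t}\,b_2(t)\prod_{j}b_1(z_j),\qquad \rho=\sum_{Q\ne\mathbf X_T}K^{-d(Q)}U_Q,\tag{2}$$
where $U_Q$ is zero outside that box.

**Theorem 1.** *There are $\lambda=O(\sqrt n)$ and $K=2^{O(\sqrt n)}$ such that, in every connected box world, (2) is a $\mathcal C^\infty$ gradient density, $(\rho,\nabla\rho)$ is a navigation density, and $\mathbf k=\nabla\rho$ solves Problem 1. In a corridor, $\rho$ is also an NF. It can be evaluated in polynomial space.*

*If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, then every sequence of corridors with descriptions of length polynomial in $n$ has all three properties of Definition 2.*

At most $2n+1$ terms of (2) are nonzero at any point. The only ingredient not given in closed form is the integer $d(Q)$. The next section shows that some comparably hard ingredient is unavoidable.

## IV. COMPLEXITY OF NAVIGATION USING DENSITY FUNCTIONS

Call a sequence of corridors *explicit* if its members can be written down in polynomial time and have $O(n^2)$ obstacles. Our first main result is the following.

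**Theorem 2.** *There is an explicit sequence of corridors with these properties.*

*(a) It has neither short potentials nor short gradient densities, unless $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$.*

*(b) It has no short densities, for any choice of feedback, unless $\mathsf{PSPACE}\subseteq\mathsf P^{\#\mathsf P}/\mathsf{poly}$.*

**Remark 2.** The inclusion $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ already collapses the polynomial hierarchy [22], so the inclusion in (a) does too. By the argument of [21], the inclusion in (b) would collapse $\mathsf{PSPACE}$ to a finite level of the counting hierarchy.

The difficulty in (a) does not come from finding the way. In the corridors used there, the next cell toward the target is computable in polynomial time.

### A. Comparison to Navigation Functions

Our second main result separates the dual formulation from the primal one. Recall that $\mathsf{PP}$ is the class of majority-counting problems and contains $\mathsf{coNP}$.

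**Theorem 3.** *There is an explicit sequence of corridors with these properties.*

*(a) Each has a $\mathcal C^\infty$ field $\mathbf J$ that vanishes outside $\mathbf X_s$ and has positive divergence on every non-target free cell. It is computable to $b$ binary places in time polynomial in $n$ and $b$. The pairs $\rho=\mathbb 1_{\mathbf X_s}$, $\mathbf k=\mathbf J$ are short densities and solve Problem 1.*

*(b) The sequence has neither short potentials nor short gradient densities, unless $\mathsf{PP}\subseteq\mathsf{NP/poly}$.*

The field is given by (7) below. Any other density that is smooth and positive on $\mathbf X_s$ can be used with $\mathbf k=\mathbf J/\rho$, since this changes only the speed along trajectories.

### B. Bounds without Complexity Assumptions

A *probe* reveals the unsafe set inside an open ball of radius $1/2$ with any chosen center. A *rule* receives $\mathbf x$ exactly, makes probes adaptively, and returns exact real numbers. It is deterministic, and its computation is unrestricted.

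For example, a product of bump functions of the type used in [1], with one factor per blocked cell and sensing width below $1/2$, needs one probe.

**Theorem 4.** *There is $\gamma>0$ such that each statement below holds for infinitely many $n$. In (a) and (b), the family is finite, its members share $\mathbf X,\mathbf X_T$ and the end cells, and the number of obstacles is unrestricted.*

*(a) For some family of corridors, a rule with $O(1)$ probes per point computes the flux of a navigation density with positive divergence on every non-target free cell. Any rule that computes an NF or a gradient density throughout this family needs $2^{\gamma n}$ probes in the worst case.*

*(b) For another family, any rule that computes the flux of a navigation density needs $2^{\gamma n}$ probes in the worst case.*

*(c) There is a corridor with $O(n^2)$ obstacles such that, if each component of the flux of a navigation density is a sum of $R$ products of continuous functions of one coordinate, then $R\ge2^{\gamma n}$.*

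A tuning parameter that only has to be large enough does not help in (a) or (b), because one value serves the whole finite family. Part (c) covers expansions of the flux in monomials, isotropic Gaussians or tensor-product splines, with arbitrary real parameters.

## V. APPLICATION TO ROBOTIC SYSTEMS

### A. A Single Round Obstacle

Disjoint balls inside a ball admit a closed-form NF [3]. The lower bound for potentials already holds with one ball, if it may cut the walls of a convex room.

**Corollary 1.** *There is a sequence of connected free spaces, constructible in polynomial time and each equal to a convex polytope minus one ball, with no short potentials unless $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. Here the cells are the intersections of the free space with the open orthants.*

### B. Dynamics and Controller Memory

The product of a corridor with $(0,1)^r$ is a corridor with the same adjacency graph. The proof of Theorem 2 applies to it unchanged when $r$ is polynomial in $n$.

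The additional coordinates can represent bounded velocities or controller states. Any closed-loop vector field on this product is a possible choice of $\mathbf k$ in Definition 1. Theorem 2 therefore also limits density certificates for mechanical systems and dynamic controllers whose additional states are confined to a box.

## VI. CONCLUSIONS

Under the stated assumptions, a density can be superpolynomially shorter than every navigation function. This supports the motivation of [1], although the gain requires a feedback other than the gradient of the density. Even with that freedom, short densities do not exist in all environments.

These are worst-case results in growing dimension, and the corridors are exponentially long. They do not rule out short formulas in fixed dimension, for separated convex obstacles, or for controllers that come without one of these certificates.

## VII. APPENDIX

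The first lemma is the volume argument of [8].

**Lemma 1.** *Let $\mathbf k$ be smooth on $\mathbb R^n$ and zero outside $\mathbf X_s$, with $\nabla\cdot\mathbf k>0$ a.e. on $\mathbf X_s\setminus\mathbf X_T$. Then $\mathbf k$ solves Problem 1.*

**Proof.** The flow is complete and fixes every point outside $\mathbf X_s$, so $\mathbf X_s$ is invariant. The set $Z\subset\mathbf X_s$ of points that never enter $\mathbf X_T$ is measurable, bounded and forward invariant. If its volume were positive, Liouville's formula would make the volume of its image strictly increase. This is impossible, since the image lies in $Z$. ∎

**Proof of Theorem 1.** Let $\chi_r=\log b_r$ on $(0,r)$. The function $\frac12(\chi_r')^2+\chi_r''$ tends to $+\infty$ at both ends, so it is at least $-C$ for an absolute constant $C>0$. In particular, $b_1''\ge-Cb_1$. Choose an integer $\lambda=O(\sqrt n)$ with $\lambda^2-8\lambda\ge Cn+1$. Where $U_Q>0$,
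$$\frac{\Delta U_Q}{U_Q}\ge(\lambda+\chi_2')^2+\chi_2''-C(n-1).$$
For $t\le3/2$ we have $\chi_2'\ge-4$, so $\Delta U_Q\ge U_Q$. For all $t$ we have $(\lambda+\chi_2')^2\ge\frac12(\chi_2')^2-\lambda^2$, so $\Delta U_Q\ge-2\lambda^2U_Q$.

For a cell $Q$ with corner $v$, let $b_Q=\prod_jb_1(x_j-v_j)$. Then $U_Q\ge b_Q$ on $Q$, and $U_Q\le e^{2\lambda+2}b_{Q^+}$ where $t\ge3/2$. Hence
$$\Delta U_Q\ge b_Q\ \text{ on }Q,\qquad \Delta U_Q\ge-2\lambda^2e^{2\lambda+2}b_{Q^+}\ \text{ on }Q^+.$$
Let $K$ be the least power of two above $8n\lambda^2e^{2\lambda+2}$. A cell has at most $2n$ neighbors, so on every non-target free cell
$$\Delta\rho\ge\tfrac12K^{-d(Q)}b_Q>0.$$

The function $\rho$ is smooth and vanishes with its gradient outside $\mathbf X_s$. Lemma 1 and the identity $\nabla\cdot(\rho\nabla\rho)=\rho\Delta\rho+\|\nabla\rho\|^2$ give the first claims. In a corridor, $\rho>0$ throughout $\mathbf X_s$ and $\Delta\rho>0$ on the gates as well, so $\rho$ is an NF.

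Savitch's recursion [25] computes $d$ in polynomial space. On $Q$, the function $K^{d(Q)}\rho$ is a sum of at most $2n+1$ elementary terms. Its first two derivatives are bounded by $2^{O(n)}$, and its supremum is at least $2^{-O(n)}$. In a corridor, the net flux from $Q$ to $Q^+$ is at least $2^{-O(n)}K^{-2d(Q)}$. Polynomially many digits therefore meet the tolerances of Definition 2.

If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, then $d$ has circuits of polynomial size. This gives the required programs for $\rho$ and its flux, and $-d$ is a short potential. ∎

The lower bounds rest on four lemmas. A *straight run* is a sequence of six consecutive cells, none of them an end cell, whose gates are all parallel.

**Lemma 2.** *In a corridor, number the cells from a non-target end to the target as $Q_0,\dots,Q_D$. Let $G_i$ be the gate from $Q_i$ to $Q_{i+1}$, with unit normal $\nu_i$ in that direction. For $i<D$, let $M_i$ be the maximum on $\overline Q_i$ of the function under consideration.*

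1. *For an NF, $M_0<M_1<\dots<M_{D-1}$.*
2. *For a gradient density, $0<M_0\le\dots\le M_{D-1}$. If $Q_{i+1},\dots,Q_{i+6}$ is a straight run and $i+6<D$, then $M_{i+3}\le M_{i+6}/4$.*
3. *For a navigation density, $\int_{G_i}\mathbf J\cdot\nu_i>0$ for all $i<D$.*

**Proof.** 1) Let $i+1<D$. The maximum over $\overline Q_0\cup\dots\cup\overline Q_i$ is positive, so it is attained in $\mathbf X_s$. That point is not a local maximum, and the larger values nearby can only occur in $Q_{i+1}$.

2) The function $\rho^2$ is subharmonic and vanishes on the walls. Its maximum over $\overline Q_0\cup\dots\cup\overline Q_i$ is therefore attained on $\overline G_i$, which gives monotonicity.

In a straight run, let $t\in[-3,3]$ be the longitudinal coordinate and $z\in[-\frac12,\frac12]$ a transverse one. The harmonic function
$$\sqrt2\,M_{i+6}^2\,\cos(\pi z/2)\,\frac{\cosh(\pi t/2)}{\cosh(3\pi/2)}$$
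dominates $\rho^2$ on the boundary of the run, hence inside it. On $G_{i+3}=\{t=0\}$ it is less than $M_{i+6}^2/16$.

3) Apply the divergence theorem to $Q_0,\dots,Q_i$ and add. The interior gates cancel and the walls contribute nonpositively. The flux through $G_i$ is thus at least $\int_{Q_0}\nabla\cdot\mathbf J>0$. ∎

**Lemma 3.** *Let $\sigma$ be a permutation of $\{0,1\}^N$, $N\ge2$, with a single cycle. Suppose $\sigma$ and $\sigma^{-1}$ are given by circuits with $S$ operations of at most two arguments. One can construct in polynomial time a corridor $Q_0,\dots,Q_D$ with $n=O(N+S)$ and $O(n^2)$ obstacles, and an integer $p=O(n)$, such that:*

1. *The base cells $Q(u)$, with corners $(3,0,2u,0,\dots,0)$, are free. They occur in the order $Q_0=Q(0),Q(\sigma0),Q(\sigma^20),\dots$. Every free cell lies fewer than $2p$ steps after a base cell.*
2. *For $u\ne0$, the cell $Q(u)$ is the third cell of a straight run, traversed in the direction of increasing $x_1$.*
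3. *The predecessor and successor of a cell are computable in polynomial time.*

**Proof.** Introduce Boolean registers $u,v\in\{0,1\}^N$. Introduce also one variable for each operation of the two circuits, collected in $g$ and $g'$. Consider four lists of assignments, each setting one variable at a time:

- List 1 has input $u$. It evaluates $g$, then $v=\sigma(u)$, then $g'$.
- List 2 has input $v$. It evaluates $g'$, then $u=\sigma^{-1}(v)$, then $g$.
- List 3 has input $v$ and copies it to $u$.
- List 4 has input $u$ and copies it to $v$.

*Stage $j$* of a list is the set of $2^N$ vectors in which the input is arbitrary, the first $j$ assignments hold, and all other variables are zero. Lists 1 and 2 have the same last stage, as do lists 3 and 4. Lists 2 and 3 have the same stage zero, as do lists 4 and 1.

Run list 1 forward, list 2 backward, list 3 forward and list 4 backward. This gives a cyclic sequence of stages. In consecutive stages of a list, match the vectors with equal input. One full round then takes $(u,0,\dots,0)$ to $(\sigma(u),0,\dots,0)$.

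Store the truth values as $0$ and $2$. Between consecutive stages insert a *transition*, the set of integer points on the segments joining matched vectors. Matched vectors differ in at most one variable, so each segment has one or three points. Repeat stage zero of list 1 so that it occurs seven times in a row. We obtain a cyclic sequence
$$C_0=\dots=C_6,\ C_7,\dots,C_{p-1}\subset\{0,1,2\}^{n-2},$$
where $p\ge22$ is even and $p=O(n)$.

Number the $p$ lattice points on the boundary of $[0,p/2-2]\times[0,2]$ cyclically as $c_0=(0,0)$, $c_1=(1,0)$, and so on. Only cyclically consecutive points are adjacent. In the workspace $(0,p/2-1)\times(0,3)^{n-1}$, declare free the cells with corners $(c_j,z)$, $z\in C_j$.

Each $C_j$ is defined by $O(n)$ conditions on at most three coordinates each. The blocked cells thus form $O(n^2)$ boxes.

Within one $C_j$, vectors with different inputs differ by $2$ in some coordinate and are not adjacent. Each segment of a transition meets each neighboring stage in exactly its matched endpoint. Hence every free cell has exactly two free neighbors. Following them for one round takes $Q(u)$ to $Q(\sigma u)$ in fewer than $2p$ steps.

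Since $\sigma$ has one cycle, the free cells form one cycle. Block the cell with corner $(2,0,\dots,0)$ to obtain a path. Its last cell has corner $(1,0,\dots,0)$. The cells over $c_1,\dots,c_6$ give property 2, and the assignment lists give property 3. ∎

**Lemma 4.** *Consider a corridor from Lemma 3, or its product with a unit cube, with target $Q_D$.*

1. *A program that evaluates a gradient density to the accuracy of Definition 2 is trap-free with look-ahead $4p$.*
2. *Suppose a program of size $s$ is trap-free with look-ahead $\ell$. For any fixed free cell $Q^*$, the set of $u$ such that $Q(u)$ comes after $Q^*$ has a nondeterministic circuit of size polynomial in $n,s,\ell$.*

**Proof.** 1) Take a cell more than $4p$ steps from the target. The next base cell is within $2p$ steps. The last cell $Q'$ of its straight run is within $4p$ steps and is not the target. Let $M=\sup_{Q'}\rho>0$. By Lemma 2, the output on the original cell is at most $\frac32\cdot\frac M4=\frac38M$. At a point of $Q'$ where $\rho>\frac78M$, the output is larger.

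2) Let $P_i$ be the largest output on $Q_0\cup\dots\cup Q_i$. Since the program is trap-free, $P_{i+\ell}>P_i$ whenever $i+\ell<D$.

Write $Q(u)=Q_i$ and $Q^*=Q_j$. The circuit first walks up to $\ell$ steps in both directions from $Q_i$. If it meets $Q^*$, it knows the order. If it meets the target but not $Q^*$, then $i>j$.

Otherwise $i+\ell<D$ and $|i-j|>\ell$. If $i<j$, every output on $Q_{i+1},\dots,Q_{i+\ell}$ is at most $P_j$. If $i>j$, one of these outputs equals $P_{i+\ell}>P_i\ge P_j$. The circuit stores $P_j$, which has at most $s$ bits. It guesses one of these cells and the digits of a point in it, and accepts if the output exceeds $P_j$. ∎

From now on, bit strings are identified with integers.

**Lemma 5.** *Let $T$ be a power of two, let $\pi_0,\dots,\pi_{T-1}$ permute $\{0,1\}^r$, and put $\Pi=\pi_{T-1}\circ\dots\circ\pi_0$. Define $\sigma$ on pairs $(t,c)$, $0\le t<2T$, in two steps:*

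- *apply $\pi_{T-1-t}^{-1}$ to $c$ if $t<T$, and $\pi_{t-T}$ otherwise;*
- *add one to $2Tc+t$, modulo $2^{r+1}T$.*

*Then $\sigma$ has a single cycle. Counting from $(0,0)$, the pair $(T,c)$ comes after $u^*=(0,2^{r-1})$ exactly when the leading bit of $\Pi(c)$ is $1$.*

**Proof.** Both steps are bijections. Starting from $(0,c_0)$, the orbit reaches $(T,\Pi^{-1}c_0)$ after $T$ steps and $(0,c_0+1)$ after $2T$ steps. It therefore first returns after $2^{r+1}T$ steps, which is the number of pairs. The position of $(T,c)$ is $2T\,\Pi(c)+T$, and that of $u^*$ is $2^rT$. ∎

**Proof of Theorem 2.** Fix a PSPACE-complete language $\mathcal L$ and a polynomial-space machine deciding it. For inputs $w$ of a given length, encode configurations by $b$ bits. Let the next-configuration map fix halting configurations and all strings without a valid successor.

Write $y\sim z$ if $y\ne z$ and one is the successor of the other. The component of the initial configuration $y_w$ is a tree. It contains exactly one halting configuration, the one reached on input $w$.

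Following the traversal idea of [19], put $T=2^{2b}$ and define a permutation $\pi$ of triples $(e,y,z)$, where $e$ is taken modulo $4T$:

- swap $y$ and $z$ if $y\sim z$;
- add one to $z$ modulo $2^b$;
- subtract one from $e$ if $y$ is an accepting halting configuration.

Both $\pi$ and $\pi^{-1}$ have polynomial-size circuits.

Without swaps, the pairs $(y,z)$ with a given $y$ form one cycle. Each edge of the tree contributes a transposition that merges two different cycles. The pairs with $y$ in the tree therefore form a single cycle, of length at most $T$.

After $T$ steps from $c_w=(0,y_w,0)$, we thus have $e=0$ if $w\notin\mathcal L$, and $3T\le e<4T$ if $w\in\mathcal L$. So the leading bit of $\pi^T(c_w)$ decides $w$.

Apply Lemma 5 with every $\pi_t=\pi$, and then Lemma 3. The corridor depends only on the length of $w$, and
$$w\in\mathcal L\iff Q(T,c_w)\text{ comes after }Q(u^*).\tag{3}$$
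Our sequence contains two copies of each corridor, one with target $Q_D$ and one with target $Q(u^*)$.

*(a)* Use the first copy. By Lemma 4 and (3), short potentials or short gradient densities put $\mathcal L$ in $\mathsf{NP/poly}$.

*(b)* Use the second copy. Let $G$ be the gate following $Q(T,c_w)$, and let $I=\int_GJ_1$. By Lemma 2 and (3), $I<0$ if $w\in\mathcal L$ and $I>0$ otherwise.

Suppose a program of size $s$ returns $\hat J_1$ with $|\hat J_1-J_1|\le|I|/4$ on $G$. The gate has unit area and splits into at most $2^s$ congruent boxes on which $\hat J_1$ is constant. The range of $J_1$ on $G$ is an interval containing $I$, and it is covered by $2^s$ intervals of length $|I|/2$. Hence $|\hat J_1|\le2^{s+1}|I|$.

By binary search with the oracle, find the integer $E$ such that $2^E\le\max_G|\hat J_1|<2^{E+1}$. Round each output down to a multiple of $2^{E-s-3}$, which is at most $|I|/4$. The average of the rounded outputs is within $|I|/2$ of $I$, so it has the sign of $I$.

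The multipliers are integers of $O(s)$ bits. Their sum over all boxes is a difference of two $\#\mathsf P$ functions. With the program as advice, this puts $\mathcal L$ in $\mathsf P^{\#\mathsf P}/\mathsf{poly}$. ∎

**Proof of Theorem 3.** Let $m\ge2$ and $A=2^m-1$, and let $\omega:\{0,\dots,A\}\to\{0,1\}$ be given by a circuit. Put
$$F(a)=\sum_{a'<a}\omega(a').$$

*Step 1: a cycle whose order encodes $F$.* We order the pairs $(a,c)$ with $0\le a\le A$ and $0\le c<2^{m+1}$. The row $c=0$ comes first, by increasing $a$. The remaining pairs split into the nonempty strands
$$S_j=\{(a,c):c\ge1,\ c-2F(a)=j\},\qquad 1-2F(A)\le j\le2^{m+1}-1.$$
Since $F$ is nondecreasing, the values of $a$ in a strand form an interval. Take the strands by increasing $j$. Traverse even strands by increasing $a$ and odd strands by decreasing $a$.

For even $j$, the strands $S_j$ and $S_{j+1}$ have the same largest $a$. For odd $j$, they have the same smallest $a$. The first strand begins at $(A,1)$ and the last ends at $(0,2^{m+1}-1)$.

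Close this order into a cycle $\sigma$. For $c\ge1$, the successor of $(a,c)$ is
$$(a+1,\ c+2\omega(a))\ \text{ if $c$ is even},\qquad(a-1,\ c-2\omega(a-1))\ \text{ if $c$ is odd},$$
provided this pair is defined and lies in a strand. Otherwise it is $(a,\ c+1\bmod2^{m+1})$. Predecessors are found by reversing these moves. Thus $\sigma^{\pm1}$ need $O(m)$ operations and $O(1)$ evaluations of $\omega$.

The pair $(0,1)$ lies in $S_1$. Hence, for $1\le\tau\le A$,
$$(a,2\tau)\text{ comes after }(0,1)\iff F(a)<\tau.\tag{4}$$

Apply Lemma 3, take $Q_D$ as the target, and multiply the world by $(0,1)$. Write $(x,y)$ for a point, where $y$ is the new coordinate.

*Step 2: the lower bound.* Take a PP-complete language, in the form that $w$ belongs to it exactly when fewer than half of the strings $z\in\{0,1\}^b$ satisfy a polynomial-time predicate $R(w,z)$. Write $a$ as a concatenation $(w,e,z)$ with one bit $e$, and set $\omega(w,e,z)=R(w,z)\oplus e$.

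Each complete block with fixed $w$ contributes $2^b$ to $F$. For $a_w=(w,1,0)$ we therefore have
$$F(a_w)=2^bw+\#\{z:R(w,z)\}.$$
Membership is thus condition (4) with $a=a_w$ and $\tau=2^bw+2^{b-1}$. Lemma 4 proves (b).

*Step 3: the net fluxes.* Define
$$H(a,c)=\begin{cases}(2^{m+1}+1)a,&c=0,\\ 2^m(c+2A)+a,&c>0\text{ even},\\ 2^m(c+2A)+A-a,&c\text{ odd}.\end{cases}$$
The integer $H-2^{m+1}F(a)$ starts at zero and increases strictly along our order. Indeed, it increases along row zero and by one from $(A,0)$ to $(A,1)$. On $S_j$ it equals $2^m(j+2A)$ plus an increasing term in $[0,A]$.

Let $Q(a_i,c_i)$ be the last base cell at or before $Q_i$, and let $Q_i$ lie $r_i<2p$ steps after it. Put
$$\kappa=2^{m+2}p,\qquad \lambda_i=2pH(a_i,c_i)+r_i+1,\qquad \xi_i=\lambda_i-\kappa F(a_i).\tag{5}$$
Then $1=\xi_0<\xi_1<\cdots$. The numbers $a_i$ and $\lambda_i$ are computable in polynomial time from the corner of $Q_i$. We will realize $\xi_i$ as a net flux without computing it.

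*Step 4: the field.* The function $\beta=\bar f'$ is smooth, positive exactly on $(0,1)$, symmetric about $1/2$, and has integral one. Define
$$\Lambda_i(y)=\lambda_i\beta(y)-\kappa\sum_{a<a_i}\omega(a)\,2^m\beta(2^my-a).\tag{6}$$
Its integral is $\xi_i$. At any $y$, only the term $a=\lfloor2^my\rfloor$ of the sum can be nonzero.

For $Q_i$ with corner $v$, let $B_i(x)=\prod_j\beta(x_j-v_j)$. In the coordinates $(t,z)$ of Section III on the pair $Q_i,Q_{i+1}$, set
$$\mathbf w_i(x)=\big(\bar f(t)-\bar f(t-1)\big)\prod_j\beta(z_j)\ \nu_i.$$
This is a smooth version of Whitney's interpolation [26], and $\nabla\cdot\mathbf w_i=B_i-B_{i+1}$.

With $\Lambda_{-1}=0$ and $\xi_{-1}=0$, put
$$\Gamma_i(y)=(\xi_i-\xi_{i-1})\bar f(y)-\int_0^y(\Lambda_i-\Lambda_{i-1}),$$
$$\mathbf J(x,y)=\sum_{i<D}\big(\Lambda_i(y)\,\mathbf w_i(x),\ B_i(x)\,\Gamma_i(y)\big).\tag{7}$$
Each $\Gamma_i$ vanishes outside $(0,1)$, so $\mathbf J$ is smooth and vanishes outside $\mathbf X_s$. On $Q_i\times(0,1)$ with $i<D$,
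$$\nabla\cdot\mathbf J=B_i\,(\Lambda_i-\Lambda_{i-1}+\Gamma_i')=(\xi_i-\xi_{i-1})\,B_i(x)\,\beta(y)>0.$$
Lemma 1 shows that $\mathbf k=\mathbf J$ solves Problem 1.

It remains to evaluate (7). If $i=0$ or $a_i=a_{i-1}$, then $\Gamma_i=0$. Otherwise $a_i-a_{i-1}=\pm1$, and with $a=\min(a_i,a_{i-1})$,
$$\Gamma_i(y)=\pm\kappa\,\omega(a)\big(\bar f(2^my-a)-\bar f(y)\big).$$
So (7) has a bounded number of nonzero terms at each point, and each is computable in polynomial time. Its derivatives are bounded by $2^{\mathrm{poly}(n)}$, and its net fluxes satisfy $\xi_i\ge1$. Polynomially many digits therefore meet Definition 2. ∎

**Proof of Theorem 4.** In Lemma 3, allow a bounded number $C$ of operations that evaluate an arbitrary function $\omega$ of $m$ bits. The geometric construction is unchanged, apart from the number of boxes. The workspace, end cells, base cells and their straight runs do not depend on $\omega$.

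A probe meets at most two consecutive cell indices in each coordinate, and at most one of them lies in $\{0,2\}$. The sets $C_j$ involve $\omega$ only at arguments whose coordinates all lie in $\{0,2\}$. The answer to a probe is therefore determined by at most $C$ values of $\omega$, at arguments fixed by the center of the probe. At each point, a rule with $q$ probes is thus a decision tree of depth at most $Cq$ in the values of $\omega$. In all three parts below, $n=O(m)$.

*(a)* Use the corridors of Step 1 above, for all $\omega$. Formula (7) needs only $O(1)$ values of $\omega$ at each point. If the circuit for $\sigma$ begins by evaluating $\omega(a)$, each value can be read by one probe at stage one of list 1. This gives the upper bound.

For the lower bound, let $Q=Q(A,2^m)$ and $Q'=Q(0,1)$. By (4), their order is determined by the majority of the $2^m-1$ bits $\omega(0),\dots,\omega(A-1)$. By Lemma 2, the later cell has the strictly larger maximum.

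Choose $\omega$ and $\mathbf x\in\overline Q\cup\overline{Q'}$ that together maximize the output of the rule. Every $\omega'$ that agrees with the at most $Cq$ values read at $\mathbf x$ gives the same maximal output there. It therefore gives the same order of $Q$ and $Q'$. Forcing the majority requires fixing at least $2^{m-1}$ bits, so $Cq\ge2^{m-1}$.

*(b)* Use Lemma 5 with $T=2^m$, $r=1$ and $\pi_t(c)=c\oplus\omega(t)$, and take the target $Q(u^*)$. Let $G$ be the gate following $Q(T,0)$, and let $\varepsilon(\omega)=(-1)^{\sum_t\omega(t)}$. Lemmas 2 and 5 give
$$\varepsilon(\omega)\int_GJ_1^\omega>0\quad\text{for every }\omega.$$

We now use the parity argument of [23]. If $Cq<2^m$, every leaf of the decision tree leaves some bit unread. Hence $\sum_\omega\varepsilon(\omega)J_1^\omega(\mathbf x)=0$ at each $\mathbf x\in G$. Integrating over $G$ gives a contradiction.

*(c)* Use Lemma 5 with $T=1$ and
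$$\pi_0(e,y,z)=(e\oplus\langle y,z\rangle,\ y,\ z),\qquad y,z\in\{0,1\}^m,$$
where the inner product is taken modulo two. Take the target $Q(u^*)$. Let $I(y,z)$ be the integral of $J_1$ over the gate following $Q(1,(0,y,z))$. By Lemmas 2 and 5, its sign is $(-1)^{\langle y,z\rangle}$.

Each such gate is the product of a set depending only on $y$ and a set depending only on $z$. If $J_1$ is a sum of $R$ products, Fubini's theorem shows that the matrix $I$ has rank at most $R$. Forster's theorem [24] states that every real matrix with sign pattern $(-1)^{\langle y,z\rangle}$ has rank at least $2^{m/2}$. ∎

**Proof of Corollary 1.** Take the corridor used for Theorem 2(a). Encode each corner coordinate $v_j$ by signs recording whether $v_j\ge1$, $v_j\ge2$, and so on. Valid codes are described by two-literal clauses, and avoiding an obstacle is one further clause. The free cells become the solutions in $\{\pm1\}^N$ of a conjunction of polynomially many clauses. Two cells are adjacent exactly when their codes differ in one sign.

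Regard a literal as $\pm x_j$. Define an open polytope by $|x_j|<1$ and, for each clause with $r$ literals, the condition that their sum exceeds $3/2-r$. Remove the ball $\|\mathbf x\|^2\le N-3/2$. Every free point satisfies
$$\sum_j(1-|x_j|)\le\sum_j(1-x_j^2)<3/2.$$
Thus at most one coordinate vanishes, and no clause has all its literals nonpositive. The free space therefore misses the closed orthant of every non-solution.

In the orthant of a solution, moving straight toward its vertex keeps a point free, and all points of the open cube near that vertex are free. Each such piece is therefore connected. Pieces of adjacent solutions are joined near their common cube edge. The pieces thus form the same path as the original cells, and part 1 of Lemma 2 holds for them.

Part 2 of Lemma 4 applies once we can certify that a guessed pattern of digits occurs in a given piece. Intersect the polytope with the open orthant and the open box specified by the digits. The pattern occurs exactly when this intersection is nonempty and its closure has a vertex outside the ball. Both conditions have certificates of polynomial length. Equivalence (3) completes the proof. ∎
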